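\documentclass[final,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Preconditioners of order-optimal bandwidth for geometric iterative methods with B-splines of any order and arbitrary knots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many neighbours must a geometric iterative method use to reach a convergence factor $\varepsilon$ on every knot sequence? We answer this question, up to absolute constants, for the Gram system of the B-splines of order $k\ge2$ and for $\varepsilon\le1/4$: the preconditioned matrix must have bandwidth of order $k\log(k/\varepsilon)$. An explicit preconditioner attains this order for all knots, and no banded matrix does better on long equally spaced knot sequences. Applied to the $k$-th derivative of an interpolation curve of degree $2k-1$ with Hermite end conditions, it gives a progressive iterative approximation whose convergence factor is independent of the degree, the parameters and the number of points. We also prove that the normalized inverse Gram matrix and the $L^2$ spline projector decay like $\exp(-2|i-j|/(2k+1))$ on all knots, up to a polynomial factor. The decay length is thus linear in $k$, whereas the bounds based on the condition number are exponential in $k$.
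\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
A geometric iterative method (GIM) fits a spline to data by moving the control points repeatedly, each move being computed from a few nearby residuals. Its prototype is the progressive iterative approximation (PIA) \cite{Lin2005,Lin2018}. Locality makes these methods easy to run in parallel, but it can also make them slow. Liu, Qiu and Zhang \cite{LQZ} accelerated the cubic PIA by a bidiagonal preconditioner, in search of fast convergence at little extra cost. The outcome still depends on the data: their preconditioned PIA has spectral radii between $0.60$ and $0.96$ in their tests. This raises a basic question. How wide must a preconditioner be if it is to guarantee a given convergence factor for all parameters, and how does the width grow with the degree?

The answer depends on how far the influence of one data point reaches. For cubic splines, Birkhoff and de Boor \cite{BB} showed that it decays geometrically on all knots. De Boor \cite{dB76} and Demko \cite{Demko} extended this to degree $2k-1$ through the Gram matrix $G$ of the B-splines of order $k$. The sharp form of Demko's argument \cite{DMS} gives a decay length of order $k\sqrt{\kappa}$, where $\kappa$ is the condition number of the diagonally scaled $G$. Now $\kappa$ is at most $4^k$ times a polynomial in $k$ \cite{SS,Zhong}, and it grows exponentially even for equally spaced knots. So this argument only guarantees a width that is exponential in the degree.

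Shadrin's theorem \cite{Shadrin} and the pointwise estimates derived from it \cite{PS} hold on all knots, with constants that depend on $k$. Explicit pointwise rates for $k=2,3$ are given in \cite{Pass}. Results with good dependence on the degree are available for equally spaced knots \cite{Schoenberg,HT} and for continuous Lagrange elements \cite{DST}. We know of no earlier bound, polynomial in $k$, for the decay length of smooth splines on arbitrary knots.

In this paper we show that the decay length is linear in $k$, and we determine the order of the optimal width. For every $k\ge2$ and every knot sequence, an explicit matrix $W_m$ of half-bandwidth $m$ satisfies
\begin{equation}\label{eps}
\rho(I-W_mG)\le\varepsilon_m:=21(2k+1)\sqrt{m+k+1}\,\exp\Big(-\frac{2(m+k+1)}{2k+1}\Big)
\end{equation}
whenever $\varepsilon_m\le1$. Hence $m=O(k\log(k/\varepsilon))$ suffices for a convergence factor $\varepsilon\le1/4$. Conversely, on long equally spaced knot sequences every matrix of half-bandwidth $m$ with this factor in the $L^2$ norm has $m+k-1\ge\frac k{18}\log(k/\varepsilon)$.

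The matrix $W_m$ is the known factorized sparse approximate inverse \cite{Vecchia,KY}. What is new is its analysis, which does not use the condition number. From the fundamental splines we form a nonnegative matrix with unit diagonal. Scaling invariance forces each of its columns to have the sum $k+\frac12$, and a count of zeros shows that its entries are submultiplicative. These two facts force decay on the scale $k$.

Section \ref{sec2} reduces spline interpolation to the Gram system. Section \ref{sec3} defines the preconditioner and proves the upper and lower bounds. Section \ref{sec4} contains examples, and Section \ref{sec5} concludes.

\section{Related work}\label{sec2}
The standard facts on splines used below can be found in \cite{dBbook}. Throughout, $k\ge2$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathbb R)$. A matrix has half-bandwidth $m$ if its $(i,j)$ entry vanishes for $|i-j|>m$.

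\subsection{The Gram system}
Let $\tau_1\le\dots\le\tau_{M+k}$ be knots with $\tau_j<\tau_{j+k}$, and let $N_1,\dots,N_M$ be the B-splines of order $k$ (degree $k-1$), with the usual normalization $0\le N_j\le1$. The Gram matrix $G=(\langle N_i,N_j\rangle)$ is positive definite and has half-bandwidth $k-1$. We put $\|\boldsymbol c\|_G=\|\sum c_jN_j\|$ and use the same symbol for the induced matrix norm. For symmetric $W$ we have $\|I-WG\|_G=\rho(I-WG)$.

The system $G\boldsymbol c=\boldsymbol b$ describes least-squares spline fitting in $L^2$. It also describes interpolation, as we now recall.

\subsection{PIA for curves of odd degree}
Let $t_1<\dots<t_n$ be parameters. We seek a spline $s$ of degree $2k-1$ on $[t_1,t_n]$, with simple knots $t_2,\dots,t_{n-1}$, that has prescribed values at all $t_i$ and prescribed derivatives of orders $1,\dots,k-1$ at $t_1$ and $t_n$. Curves are treated coordinate by coordinate. The problem in \cite{LQZ} is the case $k=2$ with zero end derivatives.

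Write the conditions as $B\boldsymbol p=\boldsymbol y$, where $\boldsymbol p$ holds the control points. A preconditioned PIA has the form
\begin{equation}\label{pia}
\boldsymbol p^{(\nu+1)}=\boldsymbol p^{(\nu)}+Q(\boldsymbol y-B\boldsymbol p^{(\nu)}).
\end{equation}

Let $\tau$ be the sequence $t$ with both ends repeated $k$ times. Then $s^{(k)}=\sum c_jN_j$, and the Peano formula
\begin{equation}\label{peano}
\langle N_j,f^{(k)}\rangle=(k-1)!\,(\tau_{j+k}-\tau_j)\,[\tau_j,\dots,\tau_{j+k}]f
\end{equation}
shows that $G\boldsymbol c=\boldsymbol b$, where $\boldsymbol b$ consists of scaled divided differences of the data. Let $E$ map $\boldsymbol y$ to the $k$ data at $t_1$ followed by $\boldsymbol b$. Let $D$ map $\boldsymbol p$ to $s(t_1),\dots,s^{(k-1)}(t_1)$ followed by $\boldsymbol c$. Both maps are invertible, and
\begin{equation}\label{EB}
EB=\operatorname{diag}(I_k,G)\,D .
\end{equation}

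\section{Preconditioned geometric iterative method}\label{sec3}
\subsection{Construction of the preconditioner}
Fix $m\ge0$. For each $j$, let $G_j$ be the principal submatrix of $G$ with indices $\max(1,j-m),\dots,j$. Let $\boldsymbol g_j\in\mathbb R^M$ be the last column of $G_j^{-1}$, placed at these indices and extended by zeros. Following \cite{Vecchia,KY}, we put
\begin{equation}\label{W}
W_m=\sum_{j=1}^M\frac{\boldsymbol g_j\boldsymbol g_j^T}{(\boldsymbol g_j)_j}.
\end{equation}
This matrix is symmetric and has half-bandwidth $m$. Each term is computed from at most $m+k+1$ consecutive knots.

\subsection{Preconditioning techniques}
For the Gram system we use the iteration
\begin{equation}\label{iter}
\boldsymbol c^{(\nu+1)}=\boldsymbol c^{(\nu)}+W_m(\boldsymbol b-G\boldsymbol c^{(\nu)}).
\end{equation}
One step costs $O(M(m+k))$ operations, and $W_mG$ has half-bandwidth $m+k-1$. For interpolation we use \eqref{pia} with $Q=D^{-1}\operatorname{diag}(I_k,W_m)E$. By \eqref{EB},
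\begin{equation}\label{sim}
I-QB=D^{-1}\operatorname{diag}(0,I-W_mG)\,D .
\end{equation}

\begin{remark}
The matrix $Q$ is not banded, since $D^{-1}$ consists of $k$ cumulative sums. By \eqref{sim}, however, \eqref{pia} is the banded iteration \eqref{iter} for the control points of the $k$-th derivative, and $D^{-1}$ need only be applied once, at the end. All our statements on bandwidth refer to \eqref{iter}.
\end{remark}

\subsection{Convergence analysis}
Let $S[i,j]$ be the span of those of $N_1,\dots,N_M$ whose indices lie in $[i,j]$, and let $P[i,j]$ be the orthogonal projector onto it. In the B-spline basis, $W_mG$ is the matrix of the operator
\begin{equation}\label{T}
T_m=\sum_{j=1}^M\big(P[j-m,j]-P[j-m,j-1]\big)
\end{equation}
on $S[1,M]$. Indeed, the spline with coefficients $\boldsymbol g_j$ lies in $S[j-m,j]$, is orthogonal to $S[j-m,j-1]$, and has squared norm $(\boldsymbol g_j)_j$. Note that $T_m=I$ for $m\ge M-1$.

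\begin{definition}
For $i<j$, let $\varphi$ and $\psi$ be the components of $N_j$ and $N_i$ orthogonal to $S[i+1,j-1]$, scaled to norm one. Put $\alpha(i,j)=|\langle\varphi,\psi\rangle|<1$ and $\alpha_l=\max_{j-i=l}\alpha(i,j)$.
\end{definition}

These numbers are the moduli of the Schur parameters of $G$. Our first lemma is a version of a classical estimate for such parameters; compare \cite{Baxter,DG}.

\begin{lem}\label{lem1}
If $\sigma=\sum_{l>m}\alpha_l\le1/3$, then $\|I-T_m\|\le3\sigma$.
\end{lem}
\begin{proof}
For $l\ge1$, formula \eqref{T} gives
\[
T_l-T_{l-1}=\sum_{1\le i<j\le M,\ j-i=l}X_{ij},\qquad X_{ij}=P[i,j]-P[i+1,j]-P[i,j-1]+P[i+1,j-1].
\]
This expression and $T_0$ are unchanged if the order of the B-splines is reversed. Hence we also have
\begin{equation}\label{Tback}
T_l=\sum_{i=1}^M\big(P[i,i+l]-P[i+1,i+l]\big).
\end{equation}

Let $\Pi$ be the projector onto the plane spanned by $\varphi,\psi$, and let $Y_{ij}$ be the sum of the projectors onto $\varphi$ and onto $\psi$. Then $X_{ij}=\Pi-Y_{ij}$, and $Y_{ij}$ has the eigenvalues $1\pm\alpha(i,j)$ on this plane. Therefore
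\[
-\frac{\alpha_l}{1+\alpha_l}Y_{ij}\le X_{ij}\le\frac{\alpha_l}{1-\alpha_l}Y_{ij}.
\]
The projectors onto $\varphi$ are distinct terms of \eqref{T} for $T_{l-1}$, and those onto $\psi$ are distinct terms of \eqref{Tback} for $T_{l-1}$. So $\sum Y_{ij}\le2T_{l-1}$, and
\[
\frac{1-\alpha_l}{1+\alpha_l}\,T_{l-1}\le T_l\le\frac{1+\alpha_l}{1-\alpha_l}\,T_{l-1}.
\]
Since $T_{M-1}=I$ and $\prod_{l>m}\frac{1+\alpha_l}{1-\alpha_l}\le\frac{1+\sigma}{1-\sigma}$, we obtain $\|I-T_m\|\le2\sigma/(1-\sigma)\le3\sigma$.
\end{proof}

It remains to bound $\alpha(i,j)$, which depends only on the knots $\tau_i,\dots,\tau_{j+k}$. Assume for now that they are simple, and rename them $x_1<\dots<x_r$, where $r\ge k+2$. Let $L_j$ be the fundamental natural spline, that is, the minimizer of $\|u^{(k)}\|$ subject to $u(x_p)=\delta_{pj}$. It has degree $2k-1$, and degree less than $k$ outside $[x_1,x_r]$. With $C_{ij}=\langle L_i^{(k)},L_j^{(k)}\rangle$ we have
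\begin{equation}\label{repr}
\langle L_j^{(k)},v^{(k)}\rangle=\sum_{p}C_{pj}\,v(x_p)\qquad\text{whenever }v^{(k)}\in L^2(\mathbb R).
\end{equation}

\begin{definition}
The matrix $(\omega_{ij})$ of order $r$ is given by $\omega_{jj}=1$ and
\[
\omega_{ij}=(x_i-x_j)\,L_j'(x_i)\,\frac{C_{ij}}{C_{jj}},\qquad i\ne j.
\]
\end{definition}

\begin{lem}\label{lem2}
For $i\ne j$ we have
\begin{equation}\label{der}
(x_i-x_j)\,\frac{\partial\log C_{jj}}{\partial x_i}=-2\omega_{ij}.
\end{equation}
Moreover, $\sum_{i\ne j}\omega_{ij}=k-\frac12$ for every $j$.
\end{lem}
\begin{proof}
The truncated power coefficients of $L_j$ solve a nonsingular linear system whose entries are polynomials in the knots, so they are smooth functions of the knots. Let a tilde indicate that $x_i$ is replaced by $x_i+h$. Evaluating $\langle L_j^{(k)},\tilde L_j^{(k)}\rangle$ by \eqref{repr} in both ways gives
\[
C_{jj}+C_{ij}\tilde L_j(x_i)=\tilde C_{jj}+\tilde C_{ij}L_j(x_i+h).
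\]
Here $L_j(x_i+h)=hL_j'(x_i)+o(h)$ and $\tilde L_j(x_i)=-hL_j'(x_i)+o(h)$. This proves \eqref{der}.

A dilation of the knots about $x_j$ by a factor $\lambda$ multiplies $C_{jj}$ by $\lambda^{1-2k}$. By Euler's identity, the left sides of \eqref{der} therefore add up to $1-2k$.
\end{proof}

\begin{lem}\label{lem3}
All $\omega_{ij}$ are nonnegative, and $\omega_{pj}\omega_{qi}\le\omega_{pi}\omega_{qj}$ whenever $p<q$ and $i<j$.
\end{lem}
\begin{proof}
We count zeros in the manner of \cite{dBS,dB76}.

\emph{Step 1: reduction to clamped splines.} Take $R>\max|x_p|$, and let $L_j^R$ minimize $\|u^{(k)}\|$ among the functions with $u(x_p)=\delta_{pj}$ that vanish outside $[-R,R]$. Let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. For large $R$ the function $\chi(x/R)L_j(x)$ is a competitor, and its $k$-th derivative has squared norm $C_{jj}+O(1/R)$. By orthogonality, $\|(L_j^R-L_j)^{(k)}\|^2=O(1/R)$. As $L_j^R-L_j$ vanishes at $r\ge k$ points, it tends to zero locally in $C^1$.

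It is therefore enough to prove the lemma for the matrix formed from the $L_j^R$. We drop the superscript and put $x_0=-R$, $x_{r+1}=R$. Now $L_j$ is a spline of degree $2k-1$ on $[x_0,x_{r+1}]$ with a zero of multiplicity at least $k$ at each end. Let $b_l^j$ be the value of $(-1)^kL_j^{(2k-1)}$ on $(x_l,x_{l+1})$, for $0\le l\le r$. Integration by parts gives $C_{pj}=b_p^j-b_{p-1}^j$.

\emph{Step 2: signs.} Take the largest interval around $x_j$ on which $L_j$ has only finitely many zeros, and suppose that it has $r'$ knots in its interior. On it, $L_j$ has $Z\ge2k+r'-1$ zeros, counted with multiplicity up to $2k-1$. By Rolle's theorem, $L_j^{(2k-1)}$ has at least $Z-2k+1\ge r'$ sign changes there. It has only $r'+1$ pieces, so equality holds throughout.

An endpoint other than $x_0$ or $x_{r+1}$ would be a zero of multiplicity $2k-1>k$. Hence the interval is $[x_0,x_{r+1}]$, the only interior zeros of $L_j$ are simple zeros at the $x_p$ with $p\ne j$, and the $b_l^j$ alternate strictly. Since $C_{jj}>0$,
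\[
\beta_l^j:=(-1)^{l+j}b_l^j>0,\qquad C_{pj}=(-1)^{p+j}(\beta_{p-1}^j+\beta_p^j).
\]
The function $U_j(x)=(-1)^j(x-x_j)L_j(x)$ has simple zeros at $x_1,\dots,x_r$ and has the sign $(-1)^l$ on $(x_l,x_{l+1})$. It follows that, for all $p$ and $j$,
\begin{equation}\label{omU}
\omega_{pj}=|U_j'(x_p)|\,|C_{pj}|/C_{jj}>0 .
\end{equation}

\emph{Step 3: an oriented form of Rolle's theorem.} Say that a function has the pattern $(q,\pm)$ if it takes alternating signs at $q$ increasing points, beginning with the sign $\pm$. For a measure, use the masses of $q$ successive disjoint intervals instead. If $u$ has the pattern $(q,\pm)$, then $u'$ has the pattern $(q-1,\mp)$. If in addition $u$ vanishes at both ends, then $u'$ has the pattern $(q+1,\pm)$.

Now let $u$ be a piecewise polynomial of class $C^{2k-2}$ with $k$-fold zeros at both ends and with the pattern $(q,\pm)$. Applying the second rule $k$ times and then the first rule, we see that $u^{(2k-1)}$ has at least $q$ sign changes, and that the measure $(-1)^ku^{(2k)}$ has the pattern $(q,\pm)$.

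\emph{Step 4: for $i<j$, the ratios $\beta_l^j/\beta_l^i$ and $|C_{pj}/C_{pi}|$ are nondecreasing in $l$ and $p$.} For all but finitely many $\lambda>0$, the spline $(-1)^iL_i-\lambda(-1)^jL_j$ has simple zeros at the $r-2$ knots other than $x_i,x_j$. By Step 3, the $r+1$ numbers $(-1)^l(\beta_l^i-\lambda\beta_l^j)$ have at least $r-1$ sign changes. So $\beta_l^i-\lambda\beta_l^j$ changes sign at most once, and $\beta_l^j/\beta_l^i$ is monotone.

The ratio $|C_{pj}/C_{pi}|$ is a mediant of two consecutive terms of this sequence, so it is monotone in the same direction. Its value at $p=i$ is smaller than its value at $p=j$, because $C_{ij}^2<C_{ii}C_{jj}$. Thus both ratios are nondecreasing.

\emph{Step 5: for $i<j$, the function $H=U_j/U_i$ is nondecreasing.} By Step 2, $H$ extends to a positive continuous function on $(x_0,x_{r+1})$. Suppose that $H(y)>H(y')$ for some $y<y'$. Choose $\lambda$ with $\lambda H(y)>1>\lambda H(y')$ such that $\lambda H(x_p)\ne1$ and $\lambda\beta_l^j\ne\beta_l^i$ for all $p$ and $l$. Put
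\[
u=U_i-\lambda U_j=U_i\,(1-\lambda H).
\]
This function changes sign at each of the $r$ knots, and also wherever $1-\lambda H$ does. If $1-\lambda H$ changes sign only once, it passes from negative to positive, so $u$ has the pattern $(r+2,-)$. Otherwise $u$ has at least $r+2$ sign changes, and again it has this pattern. By Step 3, the measure $(-1)^ku^{(2k)}$ has the pattern $(r+2,-)$.

By the Leibniz rule, this measure consists of point masses at $x_1,\dots,x_r$ and of the constant density
\[
2k(-1)^l(\beta_l^i-\lambda\beta_l^j)\quad\text{on }(x_l,x_{l+1}),\qquad 0\le l\le r.
\]
A point mass between two densities of opposite sign creates no additional sign change. If $\beta_l^i-\lambda\beta_l^j$ has constant sign, the measure therefore has only $r$ sign changes. Otherwise, by Step 4, this sequence passes once from positive to negative. Then the measure begins with a positive density and has at most $(r-1)+2=r+1$ sign changes. In neither case can it have the pattern $(r+2,-)$. This contradiction proves the claim.

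Finally, \eqref{omU} shows that $\omega_{pj}/\omega_{pi}$ is a positive constant times $H(x_p)\,|C_{pj}/C_{pi}|$. By Steps 4 and 5 it is nondecreasing in $p$.
\end{proof}

We return to the natural splines and combine the last two lemmas.

\begin{lem}\label{lem4}
We have $\sqrt{\omega_{1r}\omega_{r1}}\le\delta:=\exp\big(3-\frac{4r}{2k+1}\big)$.
\end{lem}
\begin{proof}
Put $\gamma_{ij}=\sqrt{\omega_{ij}\omega_{ji}}$. Lemma \ref{lem3} and $\omega_{jj}=1$ give
\[
\gamma_{ij}\le1,\qquad \gamma_{ip}\le\gamma_{ij}\gamma_{jp}\quad(i\le j\le p).
\]
Lemma \ref{lem2} gives $\sum_{i<j}\gamma_{ij}\le\frac12\sum_{i\ne j}\omega_{ij}=r(2k-1)/4$.

We may assume that $\gamma_{1r}=e^{-\Gamma}$ with $0\le\Gamma<\infty$. For $1\le l<r$, the pairs $(i,i+l)$ form at most $l$ chains, and the product of the $\gamma_{i,i+l}$ along each chain is at least $e^{-\Gamma}$. By the inequality of the arithmetic and geometric means,
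\[
\sum_{i=1}^{r-l}\gamma_{i,i+l}\ge(r-l)e^{-\Gamma l/(r-l)}=r\,f(l/r),\qquad f(x)=(1-x)e^{-\Gamma x/(1-x)} .
\]
The function $f$ is convex on $[0,1]$, with $f(0)=1$ and $f(1)=0$. The trapezoidal rule thus overestimates its integral, and
\[
\frac{2k+1}{4}\ge\frac12+\sum_{l=1}^{r-1}f(l/r)\ge r\int_0^1f(x)\,dx=r\int_0^\infty\frac{e^{-\Gamma v}}{(1+v)^3}\,dv\ge\frac r{\Gamma+3}.
\]
Hence $\Gamma\ge4r/(2k+1)-3$.
\end{proof}

\begin{lem}\label{lem5}
For simple knots and $r=l+k+1$, we have $\alpha_l\le7\sqrt r\,\exp\big(-\frac{2r}{2k+1}\big)$.
\end{lem}
\begin{proof}
Consider $N_i,\dots,N_j$ with knots $x_1<\dots<x_r$, and write $\alpha=\alpha(i,j)$. If $\delta>1$, the asserted bound exceeds $1$. So let $\delta\le1$.

The functions $L_1^{(k)}$ and $L_r^{(k)}$ belong to $S[i,j]$. By \eqref{peano}, the first is orthogonal to $S[i+1,j]$ and the second to $S[i,j-1]$. They thus lie in the plane of $\varphi$ and $\psi$ and are perpendicular to $\varphi$ and $\psi$, respectively. Consequently $\alpha^2=C_{1r}^2/(C_{11}C_{rr})$.

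Put $F=-\log(1-\alpha^2)$. The number $C_{11}(1-\alpha^2)=C_{11}-C_{1r}^2/C_{rr}$ is the minimum of $\|u^{(k)}\|^2$ subject to $u(x_1)=1$ and $u(x_2)=\dots=u(x_{r-1})=0$. It does not depend on $x_r$. By \eqref{der} and symmetry,
\[
\frac{\partial F}{\partial x_r}=-\frac{2\omega_{r1}}{\Lambda},\qquad\frac{\partial F}{\partial x_1}=\frac{2\omega_{1r}}{\Lambda},\qquad\Lambda=x_r-x_1 .
\]
By Lemma \ref{lem4}, one of the two end knots can always be moved outwards so that $F$ decreases at a rate of at most $2\delta/\Lambda$.

Let $\Lambda_0$ be the given length. Keep $x_2,\dots,x_{r-1}$ fixed, and let $\Phi(\Lambda)$ be the maximum of $F$ over all outward displacements of the end knots with total length $\Lambda\ge\Lambda_0$. Then $\Phi$ is continuous, and its lower right derivative is at least $-2\delta/\Lambda$. Therefore
\begin{equation}\label{path}
\alpha^2\le\Phi(\Lambda_0)\le\Phi(\Lambda)+2\delta\log(\Lambda/\Lambda_0).
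\end{equation}

Take $\Lambda=\Lambda_0(1+6k/\delta)$, and put $h=x_{r-1}-x_2<\Lambda_0$. In any configuration of this length, one of the end gaps is at least $3kh/\delta$. By symmetry, let it be $\Delta=x_r-x_{r-1}$. The B-splines $N_i,\dots,N_{j-1}$ vanish on $J=(x_{r-1},x_r)$, so for this configuration
\[
e^{F}=\frac{\operatorname{dist}(N_j,S[i+1,j-1])^2}{\operatorname{dist}(N_j,S[i,j-1])^2}\le\frac{\|N_j\|^2}{\int_JN_j^2}\le1+\frac h{\int_JN_j^2}.
\]
On $J$ we have
\[
N_j(x)=\prod_{p=r-k+1}^{r-1}\frac{x_r-x}{x_r-x_p}\ge\Big(\frac{x_r-x}{\Delta+h}\Big)^{k-1}.
\]
Since $h/\Delta\le\delta/(3k)$, this yields
\[
F\le(2k-1)\frac h\Delta\Big(1+\frac h\Delta\Big)^{2k-2}\le\frac{6kh}{\Delta}\le2\delta .
\]
Hence $\Phi(\Lambda)\le2\delta$, and \eqref{path} gives
\[
\alpha^2\le2\delta\Big(1+\log\frac{7k}\delta\Big)\le2\delta\Big(\log k+\frac{4r}{2k+1}\Big)\le2\delta\,(0.37+0.8)\,r\le49\,r\,e^{-4r/(2k+1)}.\qedhere
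\]
\end{proof}

We can now prove the main result. Recall $\varepsilon_m$ from \eqref{eps}.

\begin{theorem}\label{thm1}
Let $k\ge2$ and $m\ge0$ satisfy $\varepsilon_m\le1$. Then, for every $M$ and all knots with $\tau_j<\tau_{j+k}$,
\[
\|I-W_mG\|_G\le\varepsilon_m .
\]
In particular, $\|I-W_mG\|_G\le\varepsilon<1$ as soon as $m+k+1\ge(2k+1)\log(36k^{3/2}/\varepsilon)$.
\end{theorem}
\begin{proof}
Both $G$ and $W_m$ depend continuously on the knots, so we may assume that the knots are simple. Put $K=k+\frac12$ and $a=m+k+1>K$. For $x\ge a$ the function $\sqrt x\,e^{-x/K}$ decreases, and $\sqrt x\le\sqrt a\,e^{(x-a)/(2K)}$. By Lemma \ref{lem5},
\[
\sum_{l>m}\alpha_l\le7\int_a^\infty\sqrt x\,e^{-x/K}dx\le14K\sqrt a\,e^{-a/K}=\frac{\varepsilon_m}3 .
\]
Lemma \ref{lem1} proves the first assertion. The second follows from $\sqrt{a/K}\le e^{(a/K-1)/2}$ and $K\le5k/4$, which give $\varepsilon_m\le36k^{3/2}e^{-a/(2K)}$.
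\end{proof}

\begin{theorem}\label{thm2}
Let $\varepsilon_m<1$. For all $n\ge2$ and all parameters $t_1<\dots<t_n$, the preconditioned PIA \eqref{pia} with $Q=D^{-1}\operatorname{diag}(I_k,W_m)E$ satisfies $\rho(I-QB)\le\varepsilon_m$. Its curves $s_\nu$ converge to the interpolant $s$ of degree $2k-1$, and in $L^2[t_1,t_n]$
\[
\|s_\nu^{(k)}-s^{(k)}\|\le\varepsilon_m^\nu\,\|s_0^{(k)}-s^{(k)}\|.
\]
\end{theorem}
\begin{proof}
Combine \eqref{sim} with Theorem \ref{thm1}.
\end{proof}

\begin{theorem}\label{thm3}
Let $k\ge2$, $m\ge0$ and $\tau_j<\tau_{j+k}$ for all $j$, and let $P=P[1,M]$.
\begin{enumerate}
\item[\emph{(i)}] If $|i-j|>m$, then $|(G^{-1})_{ij}|\le\varepsilon_m\sqrt{(G^{-1})_{ii}(G^{-1})_{jj}}$.
\item[\emph{(ii)}] If $f\in L^2(\mathbb R)$ vanishes to the right of $\tau_i$ and $j\ge i+m+k-1$, then $\|Pf\|_{L^2(\tau_j,\infty)}\le\varepsilon_m\|Pf\|$. The same holds with left and right exchanged.
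\end{enumerate}
\end{theorem}
\begin{proof}
Both assertions are trivial if $\varepsilon_m>1$. Otherwise, Theorem \ref{thm1} says that $G^{1/2}(G^{-1}-W_m)G^{1/2}$ has Euclidean norm at most $\varepsilon_m$. Since $(W_m)_{ij}=0$, this proves (i).

The $p$-th term of \eqref{T} is the projector onto a single spline, built from B-splines with indices in $[p-m,p]$. Its support cannot meet both $(-\infty,\tau_i)$ and $(\tau_j,\infty)$. So $T_mPf$ vanishes to the right of $\tau_j$, and (ii) follows from $\|Pf-T_mPf\|\le\varepsilon_m\|Pf\|$.
\end{proof}

By \eqref{peano}, the interpolant $s$ of a function $f$ satisfies $s^{(k)}=Pf^{(k)}$. Hence (ii) also bounds the decay of the fundamental splines of degree $2k-1$. We next show that the width in Theorem \ref{thm1} has the best possible order.

\begin{theorem}\label{thm4}
Let $k\ge2$, $m\ge0$ and $0<\varepsilon\le1/4$. Let the knots be equally spaced, the end knots being simple or $k$-fold. Suppose that for arbitrarily large $M$ there is a matrix $W$ of half-bandwidth $m$, not necessarily symmetric, with $\|I-WG\|_G\le\varepsilon$. Then
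\[
m+k-1\ge\max\Big\{\frac k{2\pi}\log\frac1\varepsilon,\ \frac k8\log\frac{k+1}2\Big\}\ge\frac k{18}\log\frac k\varepsilon .
\]
\end{theorem}
\begin{proof}
Take unit spacing. Apart from $O(k)$ rows and columns, $G$ is the Toeplitz matrix with the symbol \cite{Schoenberg}
\[
g(\theta)=\big(2\sin(\theta/2)\big)^{2k}\sum_{l\in\mathbb Z}(\theta+2\pi l)^{-2k},
\]
which is a positive trigonometric polynomial of degree $k-1$. By the stability of the B-spline basis, $G$ and $G^{-1}$ are bounded uniformly in $M$, and hence so is $W$.

Let $v=(e^{\mathrm ij\theta})_{j=1}^M$ and $w_M(\theta)=v^*Wv/M$. Then $w_M$ is a trigonometric polynomial of degree at most $m$, bounded uniformly in $M$. Also $Gv=g(\theta)v+O(1)$ in the Euclidean norm. From $|v^*G(I-WG)v|\le\varepsilon\,v^*Gv$ we get $|1-gw_M|\le\varepsilon+o(1)$. Along a subsequence, $w_M$ tends to some $w$ with $|1-gw|\le\varepsilon$.

Put $d=m+k-1$ and $z=e^{\mathrm i\theta}$. Then $\Psi(z)=z^dg(\theta)w(\theta)$ is a polynomial in $z$, and the maximum principle gives
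\begin{equation}\label{Psi}
|\Psi(z)-z^d|\le\varepsilon,\qquad|z|\le1 .
\end{equation}

For real $y$, the number $g(\pi+\mathrm iy)$ is a positive multiple of $\operatorname{Re}\sum_{l\ge0}((2l+1)\pi+\mathrm iy)^{-2k}$. At $y=\pi\tan(j\pi/2k)$ with $0\le j\le k/2$, the first term is real, has the sign $(-1)^j$, and has modulus at least $(2\pi^2)^{-k}$. The moduli of the other terms add up to less than $(2\pi^2)^{-k}$. So $\Psi$ has distinct zeros $-e^{-y_j}$, for $1\le j\le k/2$, with
\[
0<y_1<y_2<\cdots,\qquad y_j\le\pi\tan\frac{j\pi}{2k}\le\frac{2\pi j}k .
\]
By \eqref{Psi} we have $e^{-dy_1}\le\varepsilon$, which gives the first bound.

Next let $\eta=(\log2)/d$, so that $y_1\ge2\eta$. By \eqref{Psi}, $|\Psi(-e^{-\eta})|\ge1/4$, and $|\Psi|\le5/4$ in the disc. Dividing $\Psi$ by the Blaschke factors of these zeros, we find
\[
\frac15\le\prod_j\frac{\sinh((y_j-\eta)/2)}{\sinh((y_j+\eta)/2)}\le\prod_j\frac{y_j-\eta}{y_j+\eta}\le\exp\Big(-\sum_j\frac{2\eta}{y_j}\Big)\le\exp\Big(-\frac{k\log2}{\pi d}\log\frac{k+1}2\Big).
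\]
As $\log2/(\pi\log5)>1/8$, the second bound follows. Finally,
\[
\log\frac k\varepsilon\le\log\frac{k+1}2+\frac32\log\frac1\varepsilon\le(8+3\pi)\frac dk\le\frac{18d}k.\qedhere
\]
\end{proof}

\begin{remark}
On the biinfinite equally spaced knot sequence, the entries of $G^{-1}$ are the Fourier coefficients of $1/g$. This function has a pole at $\pi+\mathrm iy_1$ with $y_1\le2\pi/k$. So the exponent $2/(2k+1)$ in Theorem \ref{thm3}(i) cannot be replaced by any number larger than $2\pi/k$.
\end{remark}

\begin{remark}
For tensor-product splines in $q$ variables, take the Kronecker product of the univariate preconditioners. If each has $\|I-W_mG\|_G\le\varepsilon<1$, the preconditioned Gram matrix has its spectrum in $[(1-\varepsilon)^q,(1+\varepsilon)^q]$.
\end{remark}

\section{Examples}\label{sec4}
The following examples are worked out by hand. No numerical experiment is used in this paper.

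\begin{example}[Nearly coincident parameters]
In the cubic PIA, let two neighbouring interior parameters approach each other while the others stay fixed. Two rows of the collocation matrix merge, so its determinant tends to zero. The preconditioner of \cite{LQZ} has determinant $1$, so the spectral radius of their preconditioned PIA tends to $1$. The bound in Theorem \ref{thm2} is unaffected.
\end{example}

\begin{example}[Equally spaced knots]
For $k=2$ the symbol is $g=(2+\cos\theta)/3$. Away from the ends, $W_0$ and $W_1$ have the symbols $w=3/2$ and $w=(17-8\cos\theta)/10$. The values of $\max|1-gw|$ are $1/2$ and $1/6$. The lower bound $e^{-dy_1}=(2-\sqrt3)^{m+1}$ from the proof of Theorem \ref{thm4} equals $0.268$ and $0.072$, to three decimals. Thus the constants in \eqref{eps} are pessimistic for low degrees. The content of \eqref{eps} is its dependence on $k$.
\end{example}

\section{Conclusions}\label{sec5}
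For the B-spline Gram system of order $k\ge2$ and for $\varepsilon\le1/4$, a preconditioned matrix with bandwidth of order $k\log(k/\varepsilon)$ is both necessary and sufficient for the convergence factor $\varepsilon$ in $L^2$ on all knot sequences. The same preconditioner, acting on the $k$-th derivative, gives this factor for the PIA of degree $2k-1$ with Hermite end conditions. Up to an absolute constant, no choice of knots requires a wider preconditioner than equally spaced knots do. We have not determined the best constant, and we do not know whether equally spaced knots give exactly the slowest decay. It also remains open whether a banded matrix acting directly on the collocation system can attain the same order.

\end{document}
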